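\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Cb}{\mathbb C}
\newcommand{\Tb}{\mathbb T}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}

\title{\bf Sharp Time Regularity of the Value Function for Infinite Dimensional Stochastic Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and L\"u proved that the value function of a controlled stochastic evolution equation is locally Lipschitz before the terminal time when the operator $A$ generates an analytic semigroup. We find the exact condition on $A$, with controls allowed in the drift and in the diffusion. For quasi-dissipative $A$, the value function is locally Lipschitz for all Lipschitz data if and only if $\|(i\tau-A)^{-1}\|=O(|\tau|^{-2/3})$. It is locally semiconcave, jointly in time and state, for all Lipschitz $C^{1,1}$ data if and only if the same bound holds with exponent $4/5$. For an arbitrary $C_0$-semigroup on a Hilbert space both conditions remain necessary, and any larger exponent is sufficient. Over the class of generators with exponent $\beta<2/3$, the best H\"older exponent in time for Lipschitz data is $\max\{\beta,\beta/(2-2\beta)\}$.
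\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification}. 93E20, 49L20, 47D06.

\medskip

\noindent{\bf Key Words:} Optimal control, value function, stochastic evolution equations, semiconcavity, resolvent estimates

\section{Introduction}

Fix $T>0$ and real separable Hilbert spaces $H$ and $\widetilde H\ne\{0\}$. Let $W(\cdot)$ be a cylindrical Brownian motion in $\widetilde H$ on a complete probability space $(\Omega,\mathcal F,\Pb)$, with augmented natural filtration $\mathbf F$. The Hilbert--Schmidt operators from $\widetilde H$ to $H$ form the space $\mathcal L_2^0$. We write $|\cdot|$ for Hilbert norms, $\|\cdot\|$ for operator norms and $\Tb$ for the unit circle in $\Cb$. Resolvents act on the complexification, whose inner product is linear in the first variable. The letters $C$ and $c$ denote positive constants whose values may vary.

Let $A$ generate a $C_0$-semigroup $\{S(t)\}_{t\ge0}$ on $H$. We call $A$ {\it quasi-dissipative} if $A-\omega I$ is dissipative for some $\omega\in\R$. This is the usual setting for viscosity solutions in Hilbert spaces \cite[Chapter 3]{FGS}. Given a Polish space $U$, let $\mathcal U[t,T]$ consist of the $\mathbf F$-progressively measurable $U$-valued processes on $[t,T]$. For $(t,\eta)\in[0,T]\times H$, the state is the mild solution of
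\begin{equation}\label{sys}
\begin{cases}
dX(s)=\big(AX(s)+a(s,X(s),u(s))\big)ds+b(s,X(s),u(s))dW(s),& s\in(t,T],\\
X(t)=\eta,
\end{cases}
\end{equation}
and the value function is
\begin{equation}\label{val}
V(t,\eta)=\inf_{u(\cdot)\in\mathcal U[t,T]}\E\Big(\int_t^Tf(s,X(s),u(s))ds+h(X(T))\Big).
\end{equation}
A continuous function $g$ on a convex set is {\it semiconcave} if $g(z+z')+g(z-z')-2g(z)\le C|z'|^2$ whenever $z\pm z'$ lie in that set. Two assumptions on the {\it data} $(U,a,b,f,h)$ will be used.

\smallskip

{\bf (S1)} {\it The maps $a$, $b$, $f$, from $[0,T]\times H\times U$ to $H$, $\mathcal L_2^0$, $\R$ respectively, are continuous, bounded on $[0,T]\times\{0\}\times U$, and Lipschitz in $(t,\eta)$ uniformly in $u$. The function $h:H\to\R$ is Lipschitz.}

\smallskip

{\bf (S2)} {\it As functions of $(t,\eta)$, the maps $a$ and $b$ have Lipschitz derivatives, and $f$ and $h$ are semiconcave, with constants independent of $u$.}

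\smallskip

Under {\bf (S1)}, standard estimates show that $|V(t,\eta)|\le C(1+|\eta|)$ and that $V$ is Lipschitz in $\eta$, uniformly in $t$. Regularity in $t$ is harder to obtain. The verification theorem stated by Chen and L\"u \cite[Theorem 1.1]{CL} takes as a hypothesis that $V$ is Lipschitz in $t$ away from $T$. Those of Gozzi, \'Swi\k{e}ch and Zhou \cite{GSZ} and of Stannat and Wessels \cite{SW} assume a one-sided bound of this kind, together with semiconcavity in $\eta$.

In finite dimensions, Buckdahn, Cannarsa and Quincampoix \cite{BCQ} used a change of time to prove local Lipschitz continuity and semiconcavity in $(t,\eta)$. For deterministic systems with an analytic semigroup, such properties were studied by Cannarsa and Frankowska \cite{CF}. For stochastic evolution equations, semiconcavity in $\eta$ alone is proved by de Feo, \'Swi\k{e}ch and Wessels \cite{FSW}. The closest result to ours is \cite[Theorem 1.2]{CL}: under {\bf (S1)}, $V$ is locally Lipschitz on $[0,T)\times H$ if the semigroup is analytic. These works leave open which generators give a regular value function.

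The answer is expressed by the following condition, in which $0<\beta\le1$.

\smallskip

$(\mathbf R_\beta)$ {\it For all real $\tau$ with $|\tau|$ large, $i\tau$ is in the resolvent set of $A$ and $\|(i\tau-A)^{-1}\|\le C|\tau|^{-\beta}$.}

\smallskip

A Neumann series shows that bounded perturbations of $A$ preserve $(\mathbf R_\beta)$. By a theorem of Wakaiki \cite[Theorem 2.3]{Wa}, $(\mathbf R_\beta)$ holds on a Hilbert space if and only if $S(\cdot)$ is differentiable for $t>0$ and
\begin{equation}\label{CP}
\|AS(t)\|\le Ct^{-1/\beta},\qquad 0<t\le T.
\end{equation}
Analytic semigroups correspond to $\beta=1$.

\begin{theorem}\label{th1}
{\rm (i)} Suppose that $A$ is quasi-dissipative and satisfies $(\mathbf R_{2/3})$, or that $A$ satisfies $(\mathbf R_\beta)$ for some $\beta>2/3$. Under {\bf (S1)}, for every $\delta\in(0,T)$,
\begin{equation}\label{lip}
|V(t,\eta)-V(t',\eta)|\le C_\delta(1+|\eta|)|t-t'|,\qquad t,t'\in[0,T-\delta],\ \eta\in H.
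\end{equation}

{\rm (ii)} Let $A$ be any generator for which $(\mathbf R_{2/3})$ fails. Then there are data satisfying {\bf (S1)} such that $V$ is not Lipschitz in any neighborhood of any point $(t,0)$, $0\le t<T$.
\end{theorem}

\begin{theorem}\label{th2}
{\rm (i)} Suppose that $A$ is quasi-dissipative and satisfies $(\mathbf R_{4/5})$, or that $A$ satisfies $(\mathbf R_\beta)$ for some $\beta>4/5$. Under {\bf (S1)}--{\bf (S2)}, $V$ is semiconcave on $[0,T-\delta]\times\{|\eta|\le R\}$ for all $\delta\in(0,T)$ and $R>0$.

{\rm (ii)} Let $A$ be any generator for which $(\mathbf R_{4/5})$ fails. Then there are data satisfying {\bf (S1)}--{\bf (S2)}, in which $f$ and $h$ also have uniformly Lipschitz derivatives, such that $V$ is not semiconcave in any neighborhood of any point $(t,0)$, $0\le t<T$.
\end{theorem}

In both counterexamples the data do not depend on time, $U$ is a compact subset of $\R^6$, and a single real Brownian motion is used.

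\begin{corollary}\label{cor}
Let $A$ be quasi-dissipative. Then $V$ is locally Lipschitz on $[0,T)\times H$ for all data satisfying {\bf (S1)} if and only if $(\mathbf R_{2/3})$ holds. It is locally semiconcave there for all data satisfying {\bf (S1)}--{\bf (S2)} if and only if $(\mathbf R_{4/5})$ holds.
\end{corollary}

Below the Lipschitz threshold there are two regimes, which meet at $\beta=1/2$.

\begin{theorem}\label{th3}
Let $0<\beta<2/3$ and $\theta=\max\{\beta,\beta/(2-2\beta)\}$.

{\rm (i)} Under $(\mathbf R_\beta)$ and {\bf (S1)}, estimate \eqref{lip} holds with $|t-t'|^\theta$ in place of $|t-t'|$.

{\rm (ii)} There are a normal dissipative generator on $\ell^2$ satisfying $(\mathbf R_\beta)$, and data satisfying {\bf (S1)}, such that $V$ is not H\"older continuous with any exponent larger than $\theta$ near any point $(t,0)$, $0\le t<T$.
\end{theorem}

\begin{remark}
For generators which are not quasi-dissipative, we do not decide whether the endpoint conditions $(\mathbf R_{2/3})$ and $(\mathbf R_{4/5})$ are sufficient. Theorem \ref{th3} is sharp over the class $(\mathbf R_\beta)$; it does not claim that $\theta$ is optimal for each generator in that class.
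\end{remark}

The exponents have a simple heuristic origin. Noise excites a mode of frequency $\tau$ and damping $\gamma$ to the amplitude $\gamma^{-1/2}$. Changing the speed of time by $\rho$ turns this mode through an angle $\rho\tau/\gamma$ during one relaxation time. The $k$-th derivative in $\rho$ thus has size $\gamma^{-1/2}(\tau/\gamma)^k$, which is bounded when $\gamma\ge\tau^{\beta_k}$, where
$$
\beta_k=\frac{2k}{2k+1},\qquad k=1,2.
$$

The main difficulty is necessity. We must show that the oscillation survives both the expectation and the infimum in \eqref{val}, and $A$ need not have any eigenvectors. We use the control in the diffusion to keep one observable of the state away from zero almost surely, and we record the random part of its phase in a second coordinate. The corrected phase advances at the exact speed $\tau$, and the running cost makes it unprofitable to disturb it. The value function then contains a rapidly oscillating cosine.

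Section \ref{s2} proves part (i) of the three theorems. Section \ref{s3} proves part (ii) of Theorems \ref{th1} and \ref{th2}, and Section \ref{s4} that of Theorem \ref{th3}. Section \ref{s5} applies the results to damped wave equations.

\section{Regularity of the value function}\label{s2}

A multiple of the identity can be moved from $A$ to $a$ without affecting the assumptions. In the quasi-dissipative case we therefore suppose that $A+I$ is dissipative.

\subsection{A square function estimate}

\begin{lemma}\label{sf}
Let $k\in\{1,2\}$. Suppose that $(\mathbf R_\beta)$ holds, and that either $\beta>\beta_k$, or $\beta=\beta_k$ and $A+I$ is dissipative. Then
$$
\int_0^T|\sigma^kA^kS(\sigma)x|^2d\sigma\le C|x|^2,\qquad x\in H.
$$
\end{lemma}

\begin{proof}
By \eqref{CP}, $\|A^jS(\sigma)\|\le C_j\sigma^{-j/\beta}$ on $(0,T]$. This settles the case $\beta>\beta_k$.

For the endpoint we use the quadratic estimate for dissipative operators (cf.\ \cite{Mc}), and recall its proof. For $\lambda>0$ let $J_\lambda=(I-\lambda A)^{-1}$ and $\psi_\lambda=-\lambda AJ_\lambda^2=J_\lambda-J_\lambda^2$. Then $\lambda\partial_\lambda J_\lambda=-\psi_\lambda$, so that
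$$
\lambda\partial_\lambda|J_\lambda x|^2=-2\la\psi_\lambda x,J_\lambda^2x+\psi_\lambda x\ra\le-2|\psi_\lambda x|^2,\qquad
\lambda\partial_\lambda(3J_\lambda^2-2J_\lambda^3)=-6\psi_\lambda^2.
$$
The contractions $J_\lambda$ tend strongly to $I$ as $\lambda\to0$ and to $0$ as $\lambda\to\infty$. Hence
$$
\int_0^\infty|\psi_\lambda x|^2\frac{d\lambda}\lambda\le\frac12|x|^2,\qquad x=6\int_0^\infty\psi_\lambda^2x\,\frac{d\lambda}\lambda.
$$
Since $\|A^{-1}\psi_\lambda\|\le\lambda$ and $\|A\psi_\lambda\|\le4/\lambda$, the bounds on $A^{k\pm1}S(\sigma)$ give
$$
\sigma^{k/\beta}|A^kS(\sigma)x|\le C\int_0^\infty\min\Big\{\frac{\lambda}{\sigma^{1/\beta}},\frac{\sigma^{1/\beta}}\lambda\Big\}|\psi_\lambda x|\frac{d\lambda}\lambda.
$$
By Young's inequality on the multiplicative group $(0,\infty)$, the left side has norm at most $C|x|$ in $L^2((0,T),d\sigma/\sigma)$. This is the assertion, because $2k/\beta_k=2k+1$.
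\end{proof}

\subsection{An auxiliary control problem}

We change time as in \cite{BCQ,CL}, but only inside a window which stays away from both ends of the time interval. Assume $(\mathbf R_\beta)$. In the rest of this section, constants may depend on $\delta$, but not on $t$, $\ell$, $\rho$ or the control.

Fix $t\le T-\delta$ and $0<\ell\le\delta/3$, and put $t_*=t+\delta/3$. Let $\varphi$ be continuous, equal to $1$ on $[t,t_*]$, affine on $[t_*,t_*+\ell]$, and equal to $0$ on $[t_*+\ell,T]$. For $|\rho|\le\ell/2$ with $t+\rho\ge0$, set
$$
s_\rho=s+\rho\varphi(s),\qquad c_\rho(s)=1+\rho\varphi'(s)\in[\tfrac12,\tfrac32],\qquad S_\rho(s,r)=S(s_\rho-r_\rho).
$$
Thus $s\mapsto s_\rho$ maps $[t,T]$ onto $[t+\rho,T]$. For a strongly continuous operator kernel $\Psi(s,r)$, $t\le r\le s\le T$, and a progressively measurable pair $G=(G^1,G^2)$, write
$$
\mathcal I[\Psi;x,G](s)=\Psi(s,t)x+\int_t^s\Psi(s,r)G^1(r)dr+\int_t^s\Psi(s,r)G^2(r)dW(r).
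$$
Let $u(\cdot)$ be a control adapted to $W(\cdot)-W(t)$, and let $\eta_\rho\in H$, with $\eta_0=\eta$. Define $X_\rho$, $G_\rho$ and $\mathcal J_\rho$ by
\begin{gather*}
X_\rho=\mathcal I[S_\rho;\eta_\rho,G_\rho],\qquad
G_\rho(r)=\big(c_\rho\,a(r_\rho,X_\rho,u),\ \sqrt{c_\rho}\,b(r_\rho,X_\rho,u)\big),\\
\mathcal J_\rho(u)=\E\Big(\int_t^Tc_\rho\, f(s_\rho,X_\rho,u)ds+h(X_\rho(T))\Big).
\end{gather*}
The formula $\widetilde W(s_\rho)=\int_t^s\sqrt{c_\rho}\,dW$ defines a cylindrical Brownian motion on $[t+\rho,T]$. Its filtration at time $s_\rho$ is that of $W(\cdot)-W(t)$ at time $s$. In the variable $s_\rho$, the problem above is \eqref{sys}--\eqref{val} driven by $\widetilde W$. The value in \eqref{val} is unchanged when controls are restricted to the filtration of the increments after the initial time \cite[Proposition 3.1]{CL}, and it does not depend on the Brownian motion used \cite[Theorem 2.22]{FGS}. Therefore
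\begin{equation}\label{rep}
V(t+\rho,\eta_\rho)=\inf_u\mathcal J_\rho(u),
\end{equation}
with the same set of controls for every $\rho$.

Put $\|Y\|_*^2=\E\int_t^T|Y(s)|^2ds+\E|Y(T)|^2$. We say that $\Psi$ {\it has size} $\Lambda$ if $\|\Psi(s,t)\|\le\Lambda$ and $\|\Psi(T,r)\|\le\Lambda$ for all $r,s$, and there is a function $g$ such that
$$
\int_r^T|\Psi(s,r)x|^2ds\le g(r)|x|^2\quad\text{for all }r,x,\qquad\int_t^Tg(r)dr\le\Lambda^2.
$$
The first of these inequalities extends to Hilbert--Schmidt operators by summing over a basis. The Cauchy--Schwarz inequality, It\^o's isometry and Fubini's theorem then give
\begin{equation}\label{ker}
\|\mathcal I[\Psi;x,G]\|_*\le C\Lambda\Big(|x|+\sup_r(\E|G(r)|^2)^{1/2}\Big).
\end{equation}

Let $\Delta_\rho=S_\rho-S_0$. For $s>r$ we have
\begin{equation}\label{der}
\partial_\rho^jS_\rho(s,r)=(\varphi(s)-\varphi(r))^jA^jS(s_\rho-r_\rho),
\end{equation}
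where $s_\rho-r_\rho\ge(s-r)/2$ and $|\varphi(s)-\varphi(r)|\le\min\{1,(s-r)/\ell\}$. With $\sigma=s-r$, it follows that
\begin{equation}\label{del}
\|\Delta_\rho(s,r)\|\le C\min\big\{1,\ |\rho|\sigma^{-1/\beta},\ |\rho|\ell^{-1}\sigma^{1-1/\beta}\big\}.
\end{equation}
If $r=t$ or $s=T$, then either $\varphi(s)=\varphi(r)$ or $s-r\ge\delta/3$. Hence
\begin{equation}\label{ends}
\|\partial_\rho^jS_\rho(s,t)\|+\|\partial_\rho^jS_\rho(T,r)\|\le C,\qquad j=1,2.
\end{equation}
Finally, let $\ell=\delta/3$ and assume the hypotheses of Lemma \ref{sf}. By \eqref{der}, \eqref{ends} and the substitution $\sigma=s_\rho-r_\rho$,
\begin{equation}\label{size}
\partial_\rho^kS_\rho\ \text{ has size }C,\text{ with a constant function }g.
\end{equation}

\subsection{Proof of part (i) of Theorems \ref{th1}--\ref{th3}}

Since $|V|\le C(1+|\eta|)$, it suffices to consider time increments $0\le\rho\le\delta/6$.

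{\bf Step 1}. Take $\eta_\rho=\eta$, and suppose that $\Delta_\rho$ has size $\Lambda$. The difference $D_\rho=X_\rho-X_0$ satisfies
\begin{equation}\label{D}
\begin{gathered}
D_\rho=\mathcal I[\Delta_\rho;\eta,G_0]+\mathcal I[S_\rho;\eta_\rho-\eta,G_\rho-G_0],\\
|G_\rho-G_0|\le C\big(|D_\rho|+|\rho|+|\rho\varphi'|(1+|X_0|)\big).
\end{gathered}
\end{equation}
We have $\sup_s\E|X_0(s)|^p\le C_p(1+|\eta|)^p$ for $p\ge2$, and $\int|\varphi'|^2=1/\ell$. Thus
$$
\E|D_\rho(s)|^2\le C\,\E|\mathcal I[\Delta_\rho;\eta,G_0](s)|^2+C\rho^2\ell^{-1}(1+|\eta|)^2+C\int_t^s\E|D_\rho(r)|^2dr.
$$
Gronwall's inequality and \eqref{ker} bound $\|D_\rho\|_*$. Moreover $|\mathcal J_\rho-\mathcal J_0|\le C\|D_\rho\|_*+C\rho(1+|\eta|)$, because $\int|\varphi'|=1$. From \eqref{rep} we obtain
\begin{equation}\label{mod}
|V(t+\rho,\eta)-V(t,\eta)|\le C(1+|\eta|)(\Lambda+\rho\ell^{-1/2}).
\end{equation}

Under the hypotheses of Theorem \ref{th1}(i), take $\ell=\delta/3$. Integrating \eqref{size} with $k=1$ in $\rho$ gives $\Lambda=C\rho$, which proves \eqref{lip}.

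{\bf Step 2}. Let $\beta<2/3$. With $\ell=\delta/3$, we use \eqref{del}, \eqref{ends} and
$$
\int_0^T\min\{1,\rho\sigma^{1-1/\beta}\}^2d\sigma\le C\rho^{\beta/(1-\beta)}
$$
to get $\Lambda=C\rho^{\beta/(2-2\beta)}$. If $\beta\le1/2$, we take $\ell=2\rho$ instead. The kernel $\Delta_\rho(s,r)$ vanishes unless $[r,s]$ meets $[t_*,t_*+\ell]$. Hence
$$
\iint_{r<s}\|\Delta_\rho(s,r)\|^2dr\,ds\le C\int_0^T(\sigma+2\rho)\min\{1,\rho\sigma^{-1/\beta}\}^2d\sigma\le C\rho^{2\beta}.
$$
So $\Lambda=C\rho^\beta$, and also $\rho\ell^{-1/2}\le C\rho^\beta$. Now \eqref{mod} proves Theorem \ref{th3}(i).

{\bf Step 3}. Assume the hypotheses of Theorem \ref{th2}(i). Take $\ell=\delta/3$ and $t-\rho\ge0$. We use the subscripts $\pm$ for the parameters $\pm\rho$ and the initial states $\eta\pm\xi$, where $|\eta\pm\xi|\le R$. Put $d=\rho+|\xi|$, and let constants depend on $R$.

By \eqref{del}, $\|\Delta_\pm(s,r)\|\le C\rho(s-r)^{-1/4}$, which is square integrable in $r$. We apply the Burkholder--Davis--Gundy, Minkowski and Gronwall inequalities to \eqref{D}, using \eqref{ends} for the initial term. This gives
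\begin{equation}\label{L4}
\sup_s\E\big(|D_\pm(s)|^4+|G_\pm(s)-G_0(s)|^4\big)\le Cd^4.
\end{equation}
The second difference $Y=X_++X_--2X_0$ equals
$$
\mathcal I[\Delta_++\Delta_-;\eta,G_0]+\sum_\pm\mathcal I[\Delta_\pm;\pm\xi,G_\pm-G_0]+\mathcal I[S_0;0,G_++G_--2G_0].
$$
By \eqref{size} for $k=1,2$ and Taylor's formula, $\Delta_\pm$ has size $C\rho$ and $\Delta_++\Delta_-$ has size $C\rho^2$. By \eqref{ker} and \eqref{L4}, all terms but the last therefore have $\|\cdot\|_*$-norm at most $Cd^2$. Assumption {\bf (S2)} gives
$$
|G_++G_--2G_0|\le C\big(|Y|+|D_+|^2+|D_-|^2+\rho^2(1+|X_0|)\big).
$$
Hence $\|Y\|_*\le Cd^2$, by \eqref{L4} and Gronwall's inequality.

Write $f_\pm=f(s_{\pm\rho},X_\pm,u)$ and $f_0=f(s,X_0,u)$. As $f$ is Lipschitz and semiconcave,
$$
c_+f_++c_-f_--2f_0=(f_++f_--2f_0)+\rho\varphi'(f_+-f_-)\le C\big(|Y|+|D_+|^2+|D_-|^2+\rho^2\big).
$$
The terminal cost is treated in the same way. Thus $\mathcal J_+(u)+\mathcal J_-(u)\le2\mathcal J_0(u)+Cd^2$ for every $u$. By \eqref{rep},
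$$
V(t+\rho,\eta+\xi)+V(t-\rho,\eta-\xi)-2V(t,\eta)\le Cd^2.
$$
This proves Theorem \ref{th2}(i). \qed

\section{Necessity of the resolvent conditions}\label{s3}

Fix $k\in\{1,2\}$ and a generator for which $(\mathbf R_{\beta_k})$ fails. From here on, $W$ denotes one real component of the noise.

\subsection{Choice of a frequency}

We first split off two coordinates on which the generator vanishes. The operator $A$ is unbounded, so $\dim H=\infty$. By density there are $g_1,g_2\in D(A)$ and $l_1,l_2\in D(A^*)$ with $\la g_i,l_j\ra=\delta_{ij}$. Let $\Pi x=\sum_i\la x,l_i\ra g_i$. Both $A\Pi$ and $\Pi A$ are bounded. Hence $(I-\Pi)(A-\omega I)(I-\Pi)$ is a bounded perturbation of $A$, and it commutes with $\Pi$. The perturbation can be absorbed into the drift $a$, and equivalent norms do not affect our statements. Taking $\omega$ large, we may thus assume that
$$
H=\R^2\oplus H_0,\qquad A=0\oplus A_0,\qquad\|e^{tA_0}\|\le Me^{-Mt}\quad\text{for some }M\ge1.
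$$
In the rest of this section we write $A$ and $S(t)$ for $A_0$ and $e^{tA_0}$. Constants depend only on $M$ and $T$.

The function $m(\tau)=\|(i\tau-A)^{-1}\|$ is even and at most $1$, and $\tau m(\tau)^{1/\beta_k}$ is unbounded for $\tau>0$. If $m(\tau')>4m(\tau)$ for some $\tau'\in[\tau/2,3\tau/2]$, replace $\tau$ by $\tau'$. This increases $\tau m(\tau)^{1/\beta_k}$, and it can be repeated only finitely many times. So there are $\tau>0$ for which, with $\gamma=1/m(\tau)\ge1$,
\begin{equation}\label{pick}
K:=\tau\gamma^{-1/\beta_k}\ \text{ is as large as we wish},\qquad m\le4/\gamma\ \text{ on }[\tau/2,3\tau/2].
\end{equation}
We take $K\ge1$. For both values of $k$,
\begin{equation}\label{tg}
\tau\ge K\gamma^{5/4}.
\end{equation}
Put $B=A-i\tau$ and $S_B(t)=e^{-i\tau t}S(t)$. The following lemma is a frequency-localized form of the Plancherel argument behind the Gearhart--Pr\"uss theorem \cite{Pr}.

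\begin{lemma}\label{decay}
For $x\in D(B)$ and $t>0$,
$$
|S(t)x|\le C\Big(\frac{|x|}{\gamma t}+\frac{|Bx|}\tau\Big).
$$
\end{lemma}

\begin{proof}
Let $y(s)=\sin(\pi s/t)S_B(s)x$ on $[0,t]$, and $y=0$ elsewhere. Put $g=y'-By$. The Fourier transforms satisfy $(i\sigma-B)\hat y(\sigma)=\hat g(\sigma)$. We use \eqref{pick} for $|\sigma|\le\tau/2$, and $|\hat y|\le2|\sigma\hat y|/\tau$ for the other $\sigma$. Since $\gamma\le\tau$, Plancherel's theorem gives
$$
|y|_{L^2}\le\frac4\gamma|g|_{L^2}+\frac2\tau|y'|_{L^2}\le\frac6\gamma|g|_{L^2}+\frac2\tau|By|_{L^2}
\le M\sqrt{t/2}\Big(\frac{6\pi|x|}{\gamma t}+\frac{2|Bx|}\tau\Big).
$$
On the other hand, $M|y|_{L^2}\ge\sqrt{t/2}\,|S(t)x|$.
\end{proof}

Since $A$ is real, $\overline{Bx}=(B+2i\tau)\bar x$. For $x\in D(B^j)$ and $e\in D(B^{*j})$, the binomial formula therefore yields
\begin{equation}\label{sep}
(2i\tau)^j\la\bar x,e\ra=\sum_{l=0}^j\binom jl(-1)^l\big\la\overline{B^{j-l}x},B^{*l}e\big\ra.
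\end{equation}

\subsection{Keeping an observable away from zero}

Noise orthogonal to the position moves the radius of a process without any martingale term. This device is known in martingale control; see, for example, \cite{CR}. We apply it in a quadratic form adapted to the semigroup.

\begin{proposition}\label{via}
There are constants $c_0,C_0,C^{(j)}>0$ with the following property. If $K$ is large, there are $v,e$ in the complexification of $H_0$ such that
\begin{equation}\label{ve}
|B^jv|+|B^{*j}e|\le C^{(j)}\gamma^j,\qquad j\ge0.
\end{equation}
Moreover, set $x_0=\gamma^{-1/2}\re v$ and
\begin{gather*}
\xi(x)=(\zeta(x),\nu(x))=2\sqrt\gamma\,\big(\la x,e\ra,\ \gamma^{-1}\la x,B^*e\ra\big),\\
\Xi=\{(\zeta,\nu)\in\Cb^2:\ c_0\le|\zeta|\le C_0,\ |\nu|\le C_0\}.
\end{gather*}
For each $t\in[0,T]$ there is a continuous adapted $\Tb$-valued process $\vartheta$ for which the solution of
\begin{equation}\label{lin}
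dX=AX\,ds+\re(\vartheta v)\,dW,\qquad X(t)=x_0,
\end{equation}
satisfies $\xi(X(s))\in\Xi$ for all $s\in[t,T]$, almost surely.
\end{proposition}

\begin{proof}
The equation is autonomous, so we take the initial time to be $0$.

{\bf Step 1}. By Lemma \ref{decay}, there is a constant $L\ge1$ such that
\begin{equation}\label{half}
|S(L/\gamma)x|^2\le\tfrac12|x|^2+C\tau^{-2}|Bx|^2.
\end{equation}
Let $Q=\gamma\int_0^{L/\gamma}S(s)^*S(s)ds$. Then $0\le Q\le LM^2I$, and for $x,x'\in D(B)$,
\begin{equation}\label{lyap}
\la QBx,x'\ra+\la Qx,Bx'\ra=\gamma\big(\la S(L/\gamma)x,S(L/\gamma)x'\ra-\la x,x'\ra\big).
\end{equation}
Fix a smooth probability density $\phi$ with compact support in $(0,1)$. For $d>0$ let $\mathcal S_d=\int\phi(s)S_B(sd/\gamma)ds$. Then
\begin{equation}\label{moll}
|\mathcal S_dx-x|\le Md\,|Bx|/\gamma,\qquad\|B^j\mathcal S_d\|\le C_j(\gamma/d)^j,
\end{equation}
and the same bounds hold for the adjoints.

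By the definition of $\gamma$, there is a unit vector $v_0$ with $|Bv_0|\le2\gamma$. Put $v_1=\mathcal S_{1/(4M)}v_0$. Then $|S_B(s)v_1|\ge\frac12-C\gamma s$, and hence $\la Qv_1,v_1\ra\ge c$. Let $v$ be the positive multiple of $v_1$ with $\la Qv,v\ra=1$. It satisfies its part of \eqref{ve}. By \eqref{lyap} with $x'=v$, the vector $e_0=Qv$ belongs to $D(B^*)$, and $|B^*e_0|\le C\gamma$.

{\bf Step 2}. Let $c_0\in(0,1/2]$, to be chosen in Step 3. The constants in the present step do not depend on $c_0$. Consider the equation
$$
dZ=BZ\,ds+\vartheta_0v\,dW,\quad Z(0)=\gamma^{-1/2}v,\qquad
\vartheta_0=\frac{iz}{\max\{|z|,c_0\gamma^{-1/2}\}},\quad z=\la Z,e_0\ra.
$$
Its diffusion coefficient is bounded and Lipschitz with values in each $D(B^j)$. So it has a unique solution, which has continuous paths in each $D(B^j)$ and is a strong solution \cite[Chapters 6 and 7]{DZ}. We claim that the finite random variable $N=\sup_{[0,T]}|Z|$ satisfies
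\begin{equation}\label{N}
N\le C\gamma^{-1/2}\quad\text{a.s.}
\end{equation}

Put $w=\la Z,B^*e_0\ra$. Then $|w|\le C\gamma|Z|$ and $dz=w\,ds+\vartheta_0dW$. The noise cancels in $Y=Z-zv$, which satisfies $Y(0)=0$ and
\begin{equation}\label{Y}
Y(s)=S_B(s-r)Y(r)+\int_r^sS_B(s-\sigma)\big(z(\sigma)Bv-w(\sigma)v\big)d\sigma.
\end{equation}
Taking $r=0$, we find $|B^4Z|\le C\gamma^5N$. The inequality $|Bx|^2\le4M^2|x||B^2x|$ \cite[Chapter 1, Lemma 2.8]{Pa}, applied to $x$, $Bx$ and $B^2x$, gives $|Bx|^4\le C|x|^3|B^4x|$. Together with \eqref{tg}, this shows that
\begin{equation}\label{BZ}
|BZ|\le C\gamma^{5/4}N\le C\tau N/K.
\end{equation}

Let $q=\la QZ,Z\ra$. Its martingale part is $2\re(\bar\vartheta_0z)dW=0$. By \eqref{half}, \eqref{lyap} and \eqref{BZ}, we have pathwise
$$
q'\le-\frac\gamma2|Z|^2+\Lambda,\qquad\Lambda=1+C\gamma N^2/K^2.
$$
Since $q\le LM^2|Z|^2$ and $q(0)=1/\gamma$, it follows that $q\le C\Lambda/\gamma$. Also $|z|^2\le q$, by the Cauchy--Schwarz inequality for $Q$.

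Fix $s$ and let $s'=\max\{0,s-1/\gamma\}$. Integrating the differential inequality gives $\int_{s'}^s|Z|^2\le C\Lambda/\gamma^2$. Thus $|Z(r)|^2\le C\Lambda/\gamma$ for some $r\in[s',s]$; if $s'=0$, take $r=0$. With this $r$, \eqref{Y} yields
$$
|Z(s)|\le C|z(s)|+C|Z(r)|+C\gamma\int_r^s|Z(\sigma)|d\sigma\le C\sqrt{\Lambda/\gamma}.
$$
Hence $N^2\le C/\gamma+CN^2/K^2$, and \eqref{N} follows when $K$ is large.

{\bf Step 3}. By \eqref{N}, $|w|\le C_1\sqrt\gamma$. Choose $c_0=\min\{1/2,1/(8C_1)\}$. The process $|z|^2$ has no martingale part either, and
$$
(|z|^2)'=2\re(\bar zw)+|\vartheta_0|^2\ge\tfrac12\qquad\text{whenever }c_0\le\sqrt\gamma|z|\le2c_0.
$$
As $\sqrt\gamma z(0)=1$, we conclude that $\sqrt\gamma|z|\ge2c_0$ and $|\vartheta_0|=1$ on $[0,T]$.

Put $e=\mathcal S_d^*e_0$. By \eqref{moll} and \eqref{N}, we can fix a small constant $d$ such that $\sqrt\gamma|\la Z,e-e_0\ra|\le c_0/2$. Then \eqref{ve} holds. The process $X=\re(e^{i\tau s}Z)$ solves \eqref{lin} with $\vartheta=e^{i\tau s}\vartheta_0$, and
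$$
\zeta(X)=\sqrt\gamma\big(e^{i\tau s}\la Z,e\ra+e^{-i\tau s}\la\bar Z,e\ra\big).
$$
By \eqref{sep} with $j=1$, \eqref{N} and \eqref{BZ}, we have $\sqrt\gamma|\la\bar Z,e\ra|\le C/K\le c_0/2$ for large $K$. Thus $|\zeta(X)|\ge c_0$. The upper bounds in the definition of $\Xi$ follow from \eqref{N}.
\end{proof}

\subsection{An oscillating value function}

Let $U=\Xi\times\Tb$, with elements $u=(\hat\xi,\vartheta)$ and $\hat\xi=(\hat\zeta,\hat\nu)$. This compact set does not depend on $\tau$. Put
$$
\e=\gamma^{-k-1/2},\qquad\text{so that}\qquad\e\tau^k=K^k.
$$
Fix $\Gamma(\zeta)=\chi_0(|\zeta|)\zeta/|\zeta|$, where $\chi_0\in C_c^\infty((0,\infty);[0,1])$ equals $1$ near $[c_0,C_0]\cup\{1\}$.

\begin{proposition}\label{osc}
For large $K$, there are continuous time-independent data on $\R\oplus H_0$, with control set $U$, such that:

{\rm (a)} $a$ and $b$ depend only on $u$. The data, their Lipschitz constants in the state and, if $k=2$, their second derivatives in the state are bounded by $C$.

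{\rm (b)} There is a function $R(t)$ with Lipschitz constant at most $C$, and with $R=0$ if $k=1$, such that for all $t\in[0,T]$ and $y\in\R$,
\begin{equation}\label{cos}
\Big|V(t,y,x_0)+R(t)-\e\Big(1-\cos\big(\tau(T-t)-\gamma y+\arg\zeta(x_0)\big)\Big)\Big|\le\frac\e4.
\end{equation}
\end{proposition}

\begin{proof}
{\bf Step 1}. Define the bounded functions
$$
p(u)=2\la\re(\vartheta v),e\ra,\qquad\sigma(u)=\im\frac p{\hat\zeta},\qquad
\alpha(u)=\im\Big(\frac{\hat\nu}{\hat\zeta}-\frac{p^2}{2\hat\zeta^2}\Big).
$$
The control system consists of \eqref{lin} and
$$
dy=\alpha(u)ds+\gamma^{-1/2}\sigma(u)dW.
$$
For any control, testing \eqref{lin} against $e\in D(A^*)$ shows that $(\zeta,\nu)=\xi(X)$ satisfies
$$
d\zeta=(i\tau\zeta+\gamma\nu)ds+\sqrt\gamma\,p\,dW.
$$
Let $F=\Gamma(\zeta(x))e^{-i\gamma y}$. Since $D\Gamma(\zeta)[i\zeta]=i\Gamma(\zeta)$, It\^o's formula shows that the drift of $F$ is $i\tau F+\gamma e^{-i\gamma y}\mathcal E$, where
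$$
\mathcal E=D\Gamma(\zeta)[\nu]+\tfrac12D^2\Gamma(\zeta)[p,p]-i\sigma D\Gamma(\zeta)[p]-\big(i\alpha+\tfrac12\sigma^2\big)\Gamma(\zeta).
$$
Near $\hat\zeta$ we have $\Gamma=e^{i\arg\zeta}$, and therefore
$$
D\Gamma[p]=i\Gamma\im(p/\zeta),\qquad D^2\Gamma[p,p]=-\Gamma\big((\im(p/\zeta))^2+i\im(p^2/\zeta^2)\big).
$$
Consequently $\mathcal E=0$ when $(\zeta,\nu)=\hat\xi$. The derivatives of $\Gamma$ are bounded and $|\hat\nu|\le C_0$, so $|\mathcal E|\le C_2|\xi(X)-\hat\xi|$ everywhere. The stochastic integrand of $F$ is bounded. Hence
\begin{equation}\label{clock}
\big|\E F(T)-e^{i\tau(T-t)}F(t)\big|\le C_2\gamma\,\E\int_t^T|\xi(X)-\hat\xi|\,ds.
\end{equation}

Let $h=\e(1-\re F)$. Choose a constant $C_3$ with $C_2r\le1/(16T)+C_3r^k$ for all $r\ge0$. We apply this with $r=\gamma|\xi(X)-\hat\xi|$ and recall that $\e\gamma^k=\gamma^{-1/2}$. For every control, \eqref{clock} gives
\begin{equation}\label{low}
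\E\Big(h(y(T),X(T))+C_3\gamma^{-1/2}\int_t^T|\xi(X)-\hat\xi|^kds\Big)\ge\e\big(1-\re(e^{i\tau(T-t)}F(t))\big)-\frac\e{16}.
\end{equation}
Proposition \ref{via} provides a control with $\hat\xi\equiv\xi(X)$. For that control, \eqref{clock} shows that the left side of \eqref{low} equals $\e(1-\re(e^{i\tau(T-t)}F(t)))$. This is the cosine expression in \eqref{cos}, since $\xi(x_0)\in\Xi$.

{\bf Step 2}. Define
$$
f^0(x,u)=
\begin{cases}
C_3\gamma^{-1/2}|\xi(x)-\hat\xi|,&k=1,\\
C_3\gamma^{-1/2}\big(|\xi(x)-\hat\xi|^2-|\xi(x)|^2\big),&k=2.
\end{cases}
$$
As $|\xi(x)|\le C\sqrt\gamma|x|$, the function $f^0$ is $C$-Lipschitz in $x$. For $k=2$ it is affine in $x$. The derivatives of $h$ of order $j\le k$ are bounded by $C\e\gamma^j\le C$. We also note that Lemma \ref{decay} and \eqref{tg} imply
\begin{equation}\label{Sv}
\int_0^T|S(r)v|^2dr\le C\int_0^T\min\{1,(\gamma r)^{-2}\}dr+C\gamma^2\tau^{-2}\le C\gamma^{-1/2}.
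\end{equation}

For $k=2$, we show that the subtracted term has almost the same expectation for all controls. Let $\xi_+(r)=\xi(S(r)v)$ and $\xi_-(r)=\xi(S(r)\bar v)$. By It\^o's isometry,
$$
\E|\xi(X(s))|^2=|\xi(S(s-t)x_0)|^2+\frac14\E\int_t^s\big|\vartheta(r)\xi_+(s-r)+\bar\vartheta(r)\xi_-(s-r)\big|^2dr.
$$
Since $|\vartheta|=1$, only the cross term depends on the control. We have $|\xi_+|\le C\sqrt\gamma$. Apply \eqref{sep} with $j=12$ and $x=S(r)v$, to $e$ and to $\gamma^{-1}B^*e$. By \eqref{ve} and \eqref{tg},
$$
|\xi_-|\le C\sqrt\gamma\,(\gamma/\tau)^{12}\le CK^{-12}\gamma^{-5/2}.
$$
Thus, for every control and large $K$,
\begin{equation}\label{R}
\Big|C_3\gamma^{-1/2}\E\int_t^T|\xi(X)|^2ds-R(t)\Big|\le CK^{-12}\e\le\frac\e{16},
\end{equation}
where
$$
R(t)=C_3\gamma^{-1/2}\int_0^{T-t}\Big(|\xi(S(s)x_0)|^2+\frac14\int_0^s\big(|\xi_+|^2+|\xi_-|^2\big)dr\Big)ds.
$$
By \eqref{Sv}, $|R'|\le C$.

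{\bf Step 3}. It remains to make the running cost bounded. We have $|f^0|\le C(|x|+\gamma^{-1/2})$. By \eqref{Sv} and the Burkholder--Davis--Gundy inequality,
$$
\E|f^0(X(s),u(s))|^{10}\le C\gamma^{-5/2}\le C\e
$$
for every control. Take $\chi_1\in C_c^\infty(\R)$ with $\chi_1(r)=r$ on $[-1,1]$ and $|\chi_1(r)|\le|r|$. Put $f=C_4\chi_1(f^0/C_4)$. Then $|f-f^0|\le2C_4^{-9}|f^0|^{10}$. For a large constant $C_4$, replacing $f^0$ by $f$ changes every cost by at most $\e/16$. The resulting data satisfy (a), and (b) follows from Step 1 and \eqref{R}.
\end{proof}

\subsection{Proof of part (ii) of Theorems \ref{th1} and \ref{th2}}

For a function $g$ of time, write
$$
\delta_\rho^1g(t)=g(t+\rho)-g(t),\qquad\delta_\rho^2g(t)=g(t+\rho)+g(t-\rho)-2g(t).
$$

{\bf Step 1}. Let $I\subset(0,T)$ be a compact interval of positive length. Put $\rho=\pi/\tau$, which is small when $K$ is large. As $R$ is $C$-Lipschitz, $|\int_I\delta_\rho^2R\,dt|\le C\rho^2$. For either value of $k$, we can therefore choose $t\in I$ with $\delta_\rho^kR(t)\le C\rho^k/|I|$. Next choose $|y|\le\pi$ such that the cosine in \eqref{cos} equals $1$ at $t$. It then equals $-1$ at $t\pm\rho$. Hence
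\begin{equation}\label{big}
\rho^{-k}\delta_\rho^kV(t,y,x_0)\ge\e\rho^{-k}-C/|I|=(K/\pi)^k-C/|I|.
\end{equation}

{\bf Step 2}. Let $\{I_n\}$ list all such intervals with rational endpoints, each infinitely often, and let $\lambda_n=4^{-n}$. By \eqref{pick} and \eqref{big}, there are data $(a_n,b_n,f_n,h_n)$ as in Proposition \ref{osc}, times $t_n\in I_n$, steps $\rho_n\to0$ and a bounded sequence $z_n\in\R\oplus H_0$ such that the value functions $V_n$ satisfy
$$
\lambda_n^4\rho_n^{-k}\delta_{\rho_n}^kV_n(t_n,z_n)\ge n.
$$
We use the remaining coordinate to select one of these problems. Write points of $H$ as $(\varkappa,z)$ with $\varkappa\in\R$ and $z\in\R\oplus H_0$. Take $\chi\in C_c^\infty(1/2,2)$ with $\chi(1)=1$. The coordinate $\varkappa$ is given zero drift and zero diffusion. The other coefficients and the costs are
$$
(a,b,f,h)(\varkappa,z,u)=\sum_n\chi(\varkappa/\lambda_n)\Big(\lambda_n^2a_n(u),\ \lambda_n^2b_n(u),\ \lambda_n^4f_n(z/\lambda_n^2,u),\ \lambda_n^4h_n(z/\lambda_n^2)\Big).
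$$
The summands have disjoint supports. By Proposition \ref{osc}(a), the $n$-th one is bounded by $C\lambda_n^2$ and has Lipschitz constant at most $C\lambda_n$ in $(\varkappa,z)$. If $k=2$, its second derivatives are bounded by $C$. So {\bf (S1)} holds, and for $k=2$ all four functions have uniformly Lipschitz derivatives.

Along every trajectory $\varkappa$ is constant, and scaling gives $V(t,\lambda_n,\lambda_n^2z)=\lambda_n^4V_n(t,z)$. Thus $\eta_n=(\lambda_n,\lambda_n^2z_n)$ tends to $0$, while $\delta_{\rho_n}^kV(t_n,\eta_n)\ge n\rho_n^k$. Every point of $[0,T)$ is a limit point of $\{t_n\}$. This proves both statements. \qed

\section{Optimality of the H\"older exponent}\label{s4}

We prove Theorem \ref{th3}(ii). The construction ties together the phases of many dyadic frequencies, so that both sudden and gradual changes of the lowest phase are expensive. Let $\Gamma$ be a function of the form used in Section \ref{s3}, equal to $\zeta/|\zeta|$ near $\Tb$. Constants do not depend on the integer $m\ge1$ below.

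{\bf Step 1}. Let $n=\lceil m/(1-\beta)\rceil$. For $m\le j\le n$, put
$$
\gamma_j=2^{j\beta},\quad\kappa_j=\sqrt{2\gamma_j},\quad\mu_j=2^{m-j},\quad
\e=\Big(\sum_{j=m}^n\mu_j\gamma_j^2\Big)^{-1/2},\quad r_j=\e\sqrt{\mu_j\gamma_j}.
$$
Then $\sum r_j^2\kappa_j^2=2$ and $\mu_n\gamma_n\le1$. The largest term in the sum defining $\e$ is the first or the last one. Hence
\begin{equation}\label{eps}
\e\ge cm^{-1/2}2^{-\theta m}.
\end{equation}
The state is $(y,\tilde y,z_m,\dots,z_n)\in H_m=\R^2\times\Cb^{n-m+1}$, viewed as a real space. The control is $(w,\vartheta_m,\dots,\vartheta_n)\in U_m=\Tb^{n-m+2}$. Write $w_j=w^{2^{j-m}}$, and consider
$$
dy=dW,\qquad d\tilde y=\e P\,dW,\qquad dz_j=(i2^j-\gamma_j)z_j\,ds+ir_j\kappa_j\vartheta_j\,dW,
$$
where $P\ge0$ is given by
$$
(\e P)^2=\sum_j\big(|z_j-r_j\vartheta_j|^2+|z_j-r_jw_je^{i\kappa_jy}|^2\big).
$$
Denote the linear part of this system by $A_m$ and its diffusion coefficient by $b_m$. The map $b_m$ is $C$-Lipschitz in the state and bounded by $C$ at the origin.

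Let $F_j=r_j^{-1}z_je^{-i\kappa_jy}$ and $d_j=\vartheta_je^{-i\kappa_jy}-F_j$. By It\^o's formula,
\begin{equation}\label{Fj}
dF_j=i2^jF_j\,ds+d_j(2\gamma_j\,ds+i\kappa_j\,dW),\qquad P^2=\sum_j\mu_j\gamma_j\big(|d_j|^2+|F_j-w_j|^2\big).
\end{equation}
Define
$$
\Phi=\Gamma(F_m)e^{i\Theta},\qquad\Theta=\sum_{j=m}^{n-1}\mu_{j+1}\,g(F_j,F_{j+1}),\qquad g(p,p')=\im\big(\Gamma(p')\overline{\Gamma(p)}^{\,2}\big).
$$
There is no running cost, and the terminal cost is $h_m=\e(1-\re\Phi)+|\tilde y|\ge0$.

The real derivative $\partial_j\Phi$ in $F_j$ is bounded by $C\mu_j$, and it vanishes when $F_j$ is outside the support of $\Gamma$. Since $\sum(\e\mu_j/r_j)^2\le2$ and $\e\sum\mu_j\kappa_j\le2$, the function $h_m$ is $C$-Lipschitz.

{\bf Step 2}. We estimate the drift of $\Phi$. At the points $(p,p^2)$ with $p\in\Tb$, we have $g=0$ and $dg=d\arg p'-2\,d\arg p$. Now
\begin{gather*}
e^{-i\Theta}\partial_m\Phi=D\Gamma(F_m)+\tfrac i2\Gamma(F_m)\partial_1g(F_m,F_{m+1}),\\
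\mu_j^{-1}\partial_j\Theta=\partial_2g(F_{j-1},F_j)+\tfrac12\partial_1g(F_j,F_{j+1}),\qquad m<j<n.
\end{gather*}
The right sides are fixed Lipschitz functions, and they vanish when each $F_l$ equals $w_l$. Consequently
$$
|\partial_j\Phi|\le C\mu_j\sum_{|l-j|\le1}|F_l-w_l|,\qquad m\le j<n.
$$
Since $\sum\mu_j\le2$, the second derivative in a direction $(q_j)$ satisfies
$$
|D^2\Phi[q,q]|\le C\Big(\sum_j\mu_j|q_j|\Big)^2+C\sum_j\mu_j|q_j|^2\le C\sum_j\mu_j|q_j|^2.
$$
Finally, the rotation $F_j\mapsto e^{i2^js}F_j$ multiplies $\Phi$ by $e^{i2^ms}$. We combine these facts with \eqref{Fj}, noting that neighboring weights $\mu_j\gamma_j$ are comparable. For every control, the process
$$
N(s)=1-\re\big(e^{i2^m(T-s)}\Phi(s)\big)\in[0,2]
$$
has a drift of absolute value at most
\begin{equation}\label{dr}
CP^2+C\mu_n\gamma_n|d_n|\le C_5(P^2+P).
\end{equation}
Here we used $\mu_n\gamma_n\le1$.

{\bf Step 3}. For $p\in\Tb$, let $x^p$ be the state with $y=\tilde y=0$ and $z_j=r_jp^{2^{j-m}}$. Then $|x^p|\le1$ and $\Phi(x^p)=p$. We claim that the value function $V_m$ satisfies
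\begin{equation}\label{alt}
V_m(t,x^p)=0\ \text{ if }pe^{i2^m(T-t)}=1,\qquad V_m(t,x^p)\ge c\e\ \text{ if }pe^{i2^m(T-t)}=-1.
\end{equation}
The control $w=pe^{i2^m(s-t)}$, $\vartheta_j=w_je^{i\kappa_jy}$ gives $z_j=r_j\vartheta_j$, $P=0$ and $\Phi=w$. This proves the first assertion.

For the second, $N(t)=2$. Fix $\lambda>0$ with $C_5(\lambda^2+\lambda\sqrt T)\le1$. Given any control, let $\mathcal M=\int_t^\cdot P\,dW=\tilde y/\e$. Let $\sigma$ be the first time at which $\la\mathcal M\ra=\lambda^2$, and $\sigma'$ the first time at which $|\mathcal M|=\lambda$, both truncated at $T$. Put $\varpi=\Pb(\sigma<T)$. By \eqref{dr}, $\E N(\sigma)\ge1$, and so $\E N(T)\ge(1-2\varpi)^+$. Optional stopping gives
$$
\lambda\Pb(\sigma'<T)\le\E|\mathcal M(T)|,\qquad\E\la\mathcal M\ra(\sigma')=\E\mathcal M(\sigma')^2\le\lambda\E|\mathcal M(T)|.
$$
Hence $\varpi\le2\E|\mathcal M(T)|/\lambda$. The cost is therefore at least $\e\big((1-2\varpi)^++\lambda\varpi/2\big)\ge c\e$, which proves \eqref{alt}.

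{\bf Step 4}. Let $H=\bigoplus_mH_m$, $A=\bigoplus_mA_m$ and $U=\prod_mU_m$. Take $a=0$, $f=0$ and
$$
b(x,u)=\big(m^{-1}b_m(mx_m,u_m)\big)_m,\qquad h(x)=\sum_mm^{-2}h_m(mx_m).
$$
These data satisfy {\bf (S1)}. The operator $A$ is normal and dissipative, with spectrum contained in $\{0\}\cup\{-2^{j\beta}\pm i2^j:j\ge1\}$. So it satisfies $(\mathbf R_\beta)$. The blocks are controlled separately, which gives $V(t,x)=\sum_mm^{-2}V_m(t,mx_m)$.

Fix $t<T$ and a large $m$. Put $\rho=\pi2^{-m}$ and $p=e^{-i2^m(T-t)}$. Let $\eta^\pm$ have $m$-th component $x^{\pm p}/m$ and all other components zero. In the following expression all other blocks cancel, and \eqref{alt} and \eqref{eps} give
$$
\big(V(t+\rho,\eta^+)-V(t,\eta^+)\big)-\big(V(t+\rho,\eta^-)-V(t,\eta^-)\big)\ge cm^{-2}\e\ge cm^{-5/2}\rho^\theta.
$$
Since $\eta^\pm\to0$ as $m\to\infty$, no H\"older estimate with exponent larger than $\theta$ holds near $(t,0)$. \qed

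\section{An illustrative example}\label{s5}

Let $\mathcal O\subset\R^d$ be a smooth bounded domain, $\Delta$ its Dirichlet Laplacian, and $0<\alpha\le1$. Let $U\subset\R$ be compact and $W$ a real Brownian motion. Consider the structurally damped wave equation
$$
dy_t+\big(-\Delta y+(-\Delta)^\alpha y_t\big)dt=\tilde a(t,y,u)dt+\tilde b(t,y,u)dW(t)
$$
on $H=H_0^1(\mathcal O)\times L^2(\mathcal O)$. The running cost is $\int_{\mathcal O}\tilde f(t,y,u)dx$ and the terminal cost is $\int_{\mathcal O}\tilde h(y)dx$.

If the real functions $\tilde a,\tilde b,\tilde f,\tilde h$ are continuous, and Lipschitz in $(t,y)$ uniformly in $u$, then {\bf (S1)} holds. Suppose in addition that they are $C^2$ in $(t,y)$ with bounded second derivatives, and that $d\le4$. Then {\bf (S2)} holds as well, because $H_0^1(\mathcal O)\subset L^4(\mathcal O)$.

The generator is dissipative. Chen and Triggiani \cite{CT1,CT2} proved that the semigroup is analytic for $\alpha\ge1/2$, and that $(\mathbf R_{2\alpha})$ holds for $\alpha<1/2$. In the latter case no larger exponent is possible, since each large eigenvalue $\lambda$ of $-\Delta$ gives the eigenvalues $-\lambda^\alpha/2\pm i(\lambda-\lambda^{2\alpha}/4)^{1/2}$ of $A$.

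Thus \cite[Theorem 1.2]{CL} applies exactly when $\alpha\ge1/2$. Our results show that, on $[0,T)\times H$, the value function is locally Lipschitz for $\alpha\ge1/3$ and, under {\bf (S2)}, locally semiconcave for $\alpha\ge2/5$. For $\alpha<1/3$ it is locally H\"older continuous with exponent $\max\{2\alpha,\alpha/(1-2\alpha)\}$. By Corollary \ref{cor}, the thresholds $1/3$ and $2/5$ are exact for this generator when all data satisfying {\bf (S1)}, respectively {\bf (S1)}--{\bf (S2)}, are admitted. The counterexamples are not claimed to have the pointwise form above.

\begin{thebibliography}{99}

\bibitem{BCQ} R. Buckdahn, P. Cannarsa and M. Quincampoix, Lipschitz continuity and semiconcavity properties of the value function of a stochastic control problem, {\it NoDEA Nonlinear Differential Equations Appl.} 17 (2010), 715--728.

\bibitem{CF} P. Cannarsa and H. Frankowska, Value function and optimality condition for semilinear control problems. II: Parabolic case, {\it Appl. Math. Optim.} 33 (1996), 1--33.

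\bibitem{CL} L. Chen and Q. L\"u, Stochastic verification theorem for infinite dimensional stochastic control systems, arXiv:2209.09576.

\bibitem{CT1} S. Chen and R. Triggiani, Proof of extensions of two conjectures on structural damping for elastic systems, {\it Pacific J. Math.} 136 (1989), 15--55.

\bibitem{CT2} S. Chen and R. Triggiani, Gevrey class semigroups arising from elastic systems with gentle dissipation: the case $0<\alpha<1/2$, {\it Proc. Amer. Math. Soc.} 110 (1990), 401--415.

\bibitem{CR} A. M. G. Cox and B. A. Robinson, Optimal control of martingales in a radially symmetric environment, {\it Stochastic Process. Appl.} 159 (2023), 149--198.

\bibitem{DZ} G. Da Prato and J. Zabczyk, {\it Stochastic Equations in Infinite Dimensions}, 2nd ed., Cambridge University Press, 2014.

\bibitem{FSW} F. de Feo, A. \'Swi\k{e}ch and L. Wessels, Stochastic optimal control in Hilbert spaces: $C^{1,1}$ regularity of the value function and optimal synthesis via viscosity solutions, arXiv:2310.03181.

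\bibitem{FGS} G. Fabbri, F. Gozzi and A. \'Swi\k{e}ch, {\it Stochastic Optimal Control in Infinite Dimension}, Springer, 2017.

\bibitem{GSZ} F. Gozzi, A. \'Swi\k{e}ch and X. Y. Zhou, A corrected proof of the stochastic verification theorem within the framework of viscosity solutions, {\it SIAM J. Control Optim.} 43 (2005), 2009--2019; erratum, 48 (2010), 4177--4179.

\bibitem{Mc} A. McIntosh, Operators which have an $H_\infty$ functional calculus, {\it Proc. Centre Math. Anal. Austral. Nat. Univ.} 14 (1986), 210--231.

\bibitem{Pa} A. Pazy, {\it Semigroups of Linear Operators and Applications to Partial Differential Equations}, Springer, 1983.

\bibitem{Pr} J. Pr\"uss, On the spectrum of $C_0$-semigroups, {\it Trans. Amer. Math. Soc.} 284 (1984), 847--857.

\bibitem{SW} W. Stannat and L. Wessels, Necessary and sufficient conditions for optimal control of semilinear stochastic partial differential equations, arXiv:2112.09639.

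\bibitem{Wa} M. Wakaiki, Characterizations of the Crandall--Pazy class of $C_0$-semigroups on Hilbert spaces and their application to decay estimates, arXiv:2410.19387.

\end{thebibliography}

\end{document}
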